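# On the Worst-Case Complexity of Bayesian Multivariate Linear Regression with Non-Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider linear regression with $n$ observations, $d$-dimensional responses, errors from a bounded scale mixture of normal densities, and the usual non-informative prior. The data augmentation algorithm for this posterior is known to be geometrically ergodic for many mixing densities, but this does not say how long it must be run. We prove a dichotomy that covers every such error density. If the density is log-concave, then, after a logarithmic burn-in, the algorithm mixes in $O(nd\log(nd))$ iterations on every data set. The constant is absolute, and the number of covariates plays no role. If the density is not log-concave, then approximate sampling from the posterior is NP-hard. Each mixing density has a finite critical response dimension that separates the two cases.

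## 1 Introduction

Suppose that $y_1,\dots,y_n\in\mathbb R^d$ are observed under the model
$$Y_i=\beta^Tx_i+\Sigma^{1/2}\varepsilon_i .$$
The covariates $x_i\in\mathbb R^p$ are known, while the $p\times d$ matrix $\beta$ and the positive definite matrix $\Sigma$ are not. The errors are independent, with density
$$f(\varepsilon)=\int_0^\infty\Big(\frac u{2\pi}\Big)^{d/2}e^{-u|\varepsilon|^2/2}\,h(u)\,du$$
for some *mixing density* $h$. As in Qin and Hobert (2015), we assume *condition $\mathcal M$*: $\int_0^\infty u^{d/2}h(u)\,du<\infty$. Equivalently, $f$ is bounded. The prior density is $|\Sigma|^{-a}$, and the standard choice is $a=(d+1)/2$. Write $\pi$ for the posterior.

Let $X$ and $y$ have rows $x_i^T$ and $y_i^T$, and put
$$\kappa=n-p+2a-d-1,\qquad N=d(\kappa+p),\qquad D=N+n .$$
Note that $D$ is free of $p$, and that $D=n(d+1)$ for the standard prior. Call a data set *admissible* if $\Lambda=(X:y)$ has rank $p+d$ and $\kappa\ge d$. When $2a$ is an integer, these are exactly the necessary conditions for propriety, (N1) and (N2), of Qin and Hobert (2015).

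For $s\ge0$, let $\psi(u;s)$ be the density proportional to $u^{d/2}e^{-su/2}h(u)$. The data augmentation (DA) algorithm of Liu (1996) updates $(\beta,\Sigma)$ as follows.

---

*One iteration of the DA algorithm:*

1. Draw independent $z_i\sim\psi(\cdot\,;s_i)$, where $s_i=(y_i-\beta^Tx_i)^T\Sigma^{-1}(y_i-\beta^Tx_i)$. Set $Z=\operatorname{diag}(z)$, $\Omega=(X^TZX)^{-1}$ and $\hat\beta=\Omega X^TZy$.
2. Draw $\Sigma^{-1}$ from the Wishart law with $\kappa$ degrees of freedom and scale matrix $[(y-X\hat\beta)^TZ(y-X\hat\beta)]^{-1}$.
3. Draw $\operatorname{vec}\beta\sim \mathrm N(\operatorname{vec}\hat\beta,\Sigma\otimes\Omega)$.

---

Let $K$ be the transition kernel. Its convergence rate $\rho$ is the norm of $K$ on the mean-zero functions in $L^2(\pi)$.

Extending Roy and Hobert (2010), Qin and Hobert (2015) proved geometric ergodicity when $h$ vanishes near the origin, decays there faster than any power, or behaves there like $u^c$ with $c>\kappa/2$; see also Hobert et al. (2018). Further work treats trace-class operators, proper priors and incomplete data (Qin and Hobert, 2018; Hamura, 2024, 2026; Li, Qin and Jones, 2022). These results hold the data fixed. Polynomial mixing bounds are known for some other DA algorithms, namely those for probit, logit and lasso regression (Lee and Zhang, 2024; Ascolani and Zanella, 2025; Cui and Qin, 2025). On the negative side, Agrawal, Grazzi and Roberts (2026) study how local modes of Student-$t$ posteriors delay piecewise deterministic samplers.

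We ask for which $h$ the DA algorithm is fast on *all* data sets, and whether another algorithm could succeed for the remaining $h$. Both answers are governed by one number. Let $w(t)$ and $v(t)$ be the mean and variance of $\psi(\cdot\,;t^2)$, and define
$$\gamma=\sup_{t>0}\frac{t^2v(t)}{w(t)} .$$
This is the largest fraction of missing information about the location of a single observation. We will see that $\gamma\le1$ if and only if $f$ is log-concave.

Three more definitions are needed. First, write $f(\varepsilon)=f(0)e^{-\varphi(|\varepsilon|)}$ and $U(\beta,\Sigma)=\sum_i\varphi(\sqrt{s_i})$. Second, $h$ satisfies *condition $\mathcal T$* if $\int_0^1u^{-\epsilon}h(u)\,du<\infty$ for some $\epsilon>0$. All three classes of Qin and Hobert satisfy it, with no restriction on the power $c$.

Third, say that *sampling is NP-hard* if a randomized polynomial-time algorithm for the following task would imply NP = RP. The input is an admissible rational data set with a proper posterior. The output is a sign vector whose law is within total variation distance $1/2$ of the posterior law of the signs of the first column of $\beta\Sigma^{-1}$. When $d=1$, these are the signs of the regression coefficients.

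**Theorem 1.** *Fix $d$, $a$ and a mixing density $h$ satisfying condition $\mathcal M$.*

1. *If $\gamma\le1$, then every admissible data set has a proper posterior and $\rho\le1-c/D$. For every starting point and every $\delta\in(0,1)$, we have $\|K^m((\beta,\Sigma),\cdot)-\pi\|_{\rm TV}\le\delta$ whenever*
$$m\ge C\big\{D\log(D/\delta)+\log\big(1+U(\beta,\Sigma)\big)\big\}.\tag{1}$$
*Here $c$ and $C$ are positive absolute constants.*
2. *If $\gamma\le1$, then the supremum of $\rho$ over all $n$, $p$ and admissible data sets is exactly $\gamma$.*
3. *If $\gamma>1$, and either $a=(d+1)/2$ or condition $\mathcal T$ holds, then sampling is NP-hard.*
4. *If $\gamma>1$ and condition $\mathcal T$ holds, then there are admissible data sets with $p=1$, proper posteriors and arbitrarily large $n$ for which $\rho\ge1-e^{-c'n}$. Here $c'>0$ depends only on $d$, $a$ and $h$.*

Thus, unless NP = RP, the DA algorithm mixes rapidly for every error law for which any sampler is efficient on all data. The same $h$ can fall on either side, depending on $d$.

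**Corollary 1.** *For every mixing density $h$ there is an integer $d^*$, with*
$$0\le d^*\le1+4/\operatorname{Var}_h(\log u),$$
*such that the following holds under the standard prior. If $d\le d^*$, then part 1 of Theorem 1 applies. If $d>d^*$ and condition $\mathcal M$ holds, then sampling is NP-hard.*

**Remark 1.** Here are some examples.

- Univariate Laplace and logistic errors have $\gamma\le1$.
- For $f\propto\exp(-|\varepsilon|^\alpha)$ with $0<\alpha<2$, we have $\gamma=2-\alpha$. So for $\alpha>1$, the rate never exceeds $2-\alpha$, whatever the data and dimensions.
- Student's $t$ errors and log-normal mixtures have tails heavier than exponential, so $d^*=0$.
- If $h(u)\propto u^{-\lambda-1}e^{-(u+1/u)/2}$, then $f$ is log-concave exactly when $\lambda\ge(d+1)/2$ (Yu, 2011, Corollary 2). For $\lambda=1$, the theorem of Qin and Hobert gives geometric ergodicity in every dimension. Yet mixing is nearly linear when $d=1$, and sampling is NP-hard when $d=2$.

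**Remark 2.** At the normal-theory maximum likelihood estimate, $U\le n\varphi(\sqrt d)$. From that starting point, (1) involves the data only through their size. Proposition 3 shows that the linear dependence on $n$ in part 1 cannot be improved; we do not claim that the dependence on $d$ is optimal. Parts 3 and 4 are worst-case statements, and do not rule out fast mixing on typical data.

## 2 Proof of the main result

We begin with the function $\varphi$. Since $e^{-\varphi(t)}=\int e^{-ut^2/2}\psi(u;0)\,du$,
$$\psi(u;t^2)=e^{\varphi(t)-ut^2/2}\psi(u;0),\qquad\varphi'=tw,\qquad w'=-tv,\qquad\varphi''=w-t^2v .\tag{2}$$
The function $\varphi$ is continuous on $[0,\infty)$, analytic on $(0,\infty)$, and increases strictly from $0$ to $\infty$. By (2), $\gamma\le1$ if and only if $\varphi$ is convex, that is, if and only if $f$ is log-concave. In that case $\varphi(t)/t$ is nondecreasing. For every $h$, the map $s\mapsto\varphi(\sqrt s)$ is concave. Hence it is subadditive, and $\varphi(t)/t^2$ is nonincreasing.

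Next we change coordinates, using a matrix version of the familiar map $(\beta,\sigma)\mapsto(\beta/\sigma,1/\sigma)$ (see Park and Casella, 2008). Write $\Sigma^{-1}=LL^T$, with $L$ lower triangular and $L_{jj}>0$, and put $B=\beta L$. Then $\theta=(B,L)$ ranges over an open convex cone $\Theta$. The residuals
$$r_i(\theta)=L^Ty_i-B^Tx_i$$
are linear in $\theta$, and $U(\theta)=\sum_i\varphi(|r_i(\theta)|)$. The Jacobian is $2^d|L|^{-p-2d-2}\prod_jL_{jj}^{d-j+1}$. So the DA algorithm is the two-block Gibbs sampler for
$$\pi(\theta,z)\propto\ell(\theta)\prod_{i=1}^ne^{-z_i|r_i(\theta)|^2/2}\psi(z_i;0),\qquad\ell(\theta)=\prod_{j=1}^dL_{jj}^{\kappa-j},\tag{3}$$
and $\pi(\theta)\propto\ell(\theta)e^{-U(\theta)}$. Because $\kappa\ge d$, the function $\ell$ is log-concave and extends continuously to $\bar\Theta$. Let $P_\theta$ be the conditional law of $z$, with density $\prod_i\psi(z_i;|r_i(\theta)|^2)$. Both $P_\theta$ and $U(\theta)$ are defined on the whole linear span of $\Theta$.

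By the rank condition, $\|\theta\|=(\sum_i|r_i(\theta)|^2)^{1/2}$ is a norm. The degree of homogeneity of $\ell$ and the dimension of $\Theta$ add up to $N$. So there is an $\omega\in(0,\infty)$ such that
$$\int_\Theta\ell(\theta)g(\|\theta\|)\,d\theta=\omega\int_0^\infty t^{N-1}g(t)\,dt\qquad\text{for all }g\ge0.\tag{4}$$
The same formula for a weighted norm shows that, given $z$, $\sum_iz_i|r_i(\theta)|^2\sim\chi^2_N$.

Finally, $K$ is self-adjoint and positive semidefinite, and $\rho$ is the squared maximal correlation of $\theta$ and $z$ (Liu, Wong and Kong, 1994). Thus
$$\rho=\sup_g\frac{\operatorname{Var}E[g(z)\mid\theta]}{\operatorname{Var}g(z)}=1-\inf_G\frac{E\operatorname{Var}(G(\theta)\mid z)}{\operatorname{Var}G(\theta)} .\tag{5}$$
Maximal correlation is a supremum over pairs of bounded continuous functions, so it is lower semicontinuous under weak convergence. The other main results that we quote are stated in the Appendix.

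### 2.1 Upper bounds

In this subsection, $c$, $c_1$ and $C$ denote positive absolute constants.

**Proposition 1.** *Part 1 of Theorem 1 holds.*

*Proof.* We combine overlap with isoperimetry, following Lovász (1999). The logarithmic gain for small sets is in the spirit of Kannan, Lovász and Montenegro (2006). A drift condition controls the tails, as in Bakry et al. (2008). The main new estimates are (6) and (8), whose constants are the same for all log-concave mixtures.

Rescaling $h$ merely rescales $\Sigma$, so assume that $\varphi(1)=1$. The function $U$ is even and convex, and $U(\theta)\ge\varphi(\|\theta\|)\ge\|\theta\|-1$. By (4),
$$J:=\int_\Theta\ell e^{-U}\,d\theta\le e\,\omega\,\Gamma(N),$$
so the posterior is proper.

**Part I: Drift.** Let $F_0$ be the distribution function of $\psi(\cdot\,;0)$, and let $q(u)=-\log F_0(u)$. Since $e^{-\varphi(t)}\ge F_0(u)e^{-ut^2/2}$,
$$\varphi(t)\le ut^2/2+q(u)\qquad\text{for all }t\ge0,\ u>0.$$
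Under $\psi(\cdot\,;0)$, $q$ is a standard exponential variable, so $e^{3q/4}$ has mean $4$. For $t>0$, the relative entropy of $\psi(\cdot\,;t^2)$ with respect to $\psi(\cdot\,;0)$ is $\varphi(t)-t\varphi'(t)/2$. By convexity, this is at most $\varphi(t)/2$. Jensen's inequality now gives, for all $t\ge0$,
$$\tfrac34\int q(u)\psi(u;t^2)\,du\le\tfrac12\varphi(t)+\log4 .$$
In a transition from $\theta$ through $z$ to $\theta'$, we have $U(\theta')\le\frac12\sum_iz_i|r_i(\theta')|^2+\sum_iq(z_i)$. Taking expectations,
$$KU\le\tfrac23U+\tfrac12N+2n\le\tfrac23U+2D .\tag{6}$$
Put $V=U+D$, $R=13D$ and $S=\{\theta\in\Theta:U(\theta)<R\}$. The set $S$ is open, bounded and convex. Since $KV\le\frac23V+\frac73D$,
$$KV\le\tfrac56V\ \text{ on }S^c,\qquad KV\le3V\ \text{ on }S.\tag{7}$$

**Part II: Overlap.** We claim that, for all $\theta$, $\xi$ and $|\epsilon|\le1$,
$$\|P_\theta-P_{\theta+\epsilon\xi}\|_{\rm TV}^2\le2\epsilon^2U(\xi)+|\epsilon|\big\{U(\theta+\xi)+U(\theta-\xi)-2U(\theta)\big\}.\tag{8}$$
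For distinct $t,t'\ge0$, put $\bar t=(t+t')/2$ and $\Delta=|t-t'|/2\le\bar t$. By (2), convexity, and the monotonicity of $\varphi(t)/t^2$,
$$H(t,t'):=-\log\int\sqrt{\psi(u;t^2)\psi(u;t'^2)}\,du=\varphi\big(\sqrt{\bar t^2+\Delta^2}\big)-\frac{\varphi(t)+\varphi(t')}2\le\frac{\Delta^2\varphi(\bar t)}{\bar t^2}.$$
The equality here also shows that $\theta\mapsto P_\theta$ is continuous in total variation.

Take $r=r_i(\theta)$, $b=r_i(\xi)$, $t=|r|$ and $t'=|r+\epsilon b|$, so that $\Delta\le|\epsilon||b|/2$. There are two cases.

- If $|r|\ge|b|/2$, then $\bar t\ge|b|/4$. Hence $H\le4\epsilon^2\varphi(|b|/4)\le\epsilon^2\varphi(|b|)$.
- If $|r|<|b|/2$, then $\bar t\le|b|$. Hence $H\le\Delta\varphi(\bar t)/\bar t\le|\epsilon|\varphi(|b|)/2$. In this case convexity also gives
$$\varphi(|r+b|)+\varphi(|r-b|)-2\varphi(|r|)\ge2\varphi(|b|)-2\varphi(|b|/2)\ge\varphi(|b|).$$

All the second differences are nonnegative. The squared total variation distance between the product measures is at most $1-e^{-2\sum_iH_i}\le2\sum_iH_i$. Summing over $i$ proves (8).

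**Part III: Isoperimetry.** For $0<\alpha\le1/2$, define
$$\eta(\alpha)=\min\big\{1,\sqrt{\log(1/\alpha)/R}\big\}.$$
Then $\eta$ is nonincreasing and $\alpha\eta(\alpha)$ is increasing. Let $\pi_S$ be $\pi$ conditioned on $S$. Let $G(\theta)=\int g\,dP_\theta$, where $0\le g\le1$, and suppose that $\alpha=\pi_S(G)\in(0,1/2]$. We claim that
$$\pi_S\big(G(1-G)\big)\ge c_0\,\alpha\eta(\alpha),\qquad c_0=1/28800 .\tag{9}$$

Suppose not. Apply the localization lemma to
$$(G-\alpha)\ell e^{-U}\quad\text{and}\quad\{c_0\alpha\eta(\alpha)-G(1-G)\}\ell e^{-U}.$$
We obtain a segment $\theta_t=(1-t)\theta_0+t\theta_1$ in $\bar S$ and a positive probability density $\mu$ on $(0,1)$ with the following properties. The function $\mu(t)e^{U(\theta_t)}$ is log-concave and, writing $G(t)=G(\theta_t)$,
$$\int G\mu=\alpha,\qquad\int G(1-G)\mu<c_0\alpha\eta(\alpha).\tag{10}$$

Let $F$ be the distribution function of $\mu$, and let $I=\{t:\alpha/4\le F(t)\le1-\alpha/4\}$. If $G\le3/4$ on $I$, then $\int G(1-G)\mu\ge\frac14\int_IG\mu\ge\alpha/8$, contrary to (10). If $G\ge3/4$ on $I$, then $\alpha\ge9/16$, which is also impossible. By continuity, $G(s)=3/4$ for some $s\in I$. Put
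$$\alpha'=\min\{F(s),1-F(s)\}\ge\alpha/4,\qquad\sigma=\alpha'/(3\mu(s)).$$

The function $\mu\circ F^{-1}$ is nonnegative and concave, because its derivative is $(\log\mu)'\circ F^{-1}$ (cf. Bobkov, 1996). Within distance $\alpha'/2$ of $F(s)$, it therefore lies between $\mu(s)/2$ and $3\mu(s)/2$. It follows that
$$[s-\sigma,s+\sigma]\subset(0,1)\quad\text{and}\quad\mu\ge\mu(s)/2\ \text{ on this interval}.\tag{11}$$
If $\alpha'=F(s)$, concavity also gives $\mu(F^{-1}(u))\le\mu(s)u/\alpha'$ for $u\ge\alpha'$. Hence
$$1\ge\int_{\alpha'}^1\frac{du}{\mu(F^{-1}(u))}\ge3\sigma\log(1/\alpha').$$
The case $\alpha'=1-F(s)$ is symmetric.

Now set $\xi=\sigma(\theta_1-\theta_0)$. Then
$$U(\xi)\le\sigma U(\theta_1-\theta_0)\le4\sigma U\big((\theta_1-\theta_0)/2\big)\le4\sigma R\le\frac{4R}{3\log(1/\alpha')} .$$
The function $-\log\mu(t)-U(\theta_t)$ is convex. So, by (11), the second difference in (8) at $\theta_s$ is at most $2\log2$. Consequently, (8) gives $|G(s+\epsilon\sigma)-3/4|\le1/10$ whenever $|\epsilon|\le\eta(\alpha')/300$. Thus $G(1-G)\ge1/8$ on an interval of $\mu$-measure at least $\alpha'\eta(\alpha')/900$. Since $\alpha'\eta(\alpha')\ge\alpha\eta(\alpha)/4$, this contradicts (10), and (9) is proved.

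**Part IV: Conductance.** Let $Q(A)=\int_AK(\theta,A^c)\,\pi(d\theta)$, so that $Q(A)=Q(A^c)$. Use the inequality $2\le V(\theta')/V(\theta)+V(\theta)/V(\theta')$, reversibility and (7) to get
$$\pi(A)-Q(A)=\int_AK(\theta,A)\,\pi(d\theta)\le\int_A\frac{KV}V\,d\pi\le\tfrac56\pi(A)+3\pi(A\cap S).\tag{12}$$
Taking $A=\Theta$ shows that $\pi(S)\ge1/18$. We claim that
$$Q(A)\ge c_1\alpha\eta(\alpha)\qquad\text{whenever }\alpha=\pi(A)\in(0,1/2].\tag{13}$$
We may assume that $Q(A)\le\alpha/100$. By (12), both $\pi(A\cap S)$ and $\pi(A^c\cap S)$ are then at least $\alpha/20$.

Let $G(\theta)=K(\theta,A)=\int\pi(A\mid z)P_\theta(dz)$. Then $\int_SG\,d\pi\ge\pi(A\cap S)-Q(A)\ge\alpha/25$, and likewise $\int_S(1-G)\,d\pi\ge\alpha/25$. Apply (9) to whichever of $G$ and $1-G$ has the smaller $\pi_S$-mean:
$$2Q(A)=\int_A(1-G)\,d\pi+\int_{A^c}G\,d\pi\ge\int_SG(1-G)\,d\pi\ge\frac{c_0}{18\cdot25}\,\alpha\eta(\alpha).$$
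This proves (13). Cheeger's inequality now yields $1-\rho\ge c/D$.

**Part V: Mixing.** We first use the spectral profile argument of Goel, Montenegro and Tetali (2006). Let $G$ be a probability density with respect to $\pi$, and suppose that $\chi=\operatorname{Var}G\in[8,\infty)$. The function $G'=(G-\chi/4)_+$ satisfies
$$\pi(G'>0)\le4/\chi,\qquad\pi(G'^2)\ge\pi(G^2)-\chi/2\ge\chi/2.$$
Write $\mathcal E(G)=\langle G,(I-K)G\rangle$. Since $K^2\le K$, (13) and Cheeger's inequality give
$$\chi-\operatorname{Var}(KG)\ge\mathcal E(G)\ge\mathcal E(G')\ge\tfrac14c_1^2\,\chi\min\{1,\log(\chi/4)/R\}.$$
So, until $\chi<8$, each step reduces $\log(\chi/4)$ by at least $c\min\{1,\log(\chi/4)/R\}$. After that, we use $1-\rho\ge c/D$. Therefore an initial law with density at most $M$ is within $\delta/3$ of $\pi$ after $C\{\log M+D\log(D/\delta)\}$ steps.

Now start at $\theta\in S$. For $\tau\ge1$,
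$$(1-e^{-1/2})\{1-F_0(\tau^2)\}\le1-e^{-\varphi(1/\tau)}\le1/\tau .$$
The family $\psi(\cdot\,;s)$ is stochastically decreasing in $s$. So, with $\tau=9n/\delta$, the event $\{\max_iz_i\le\tau^2\}$ has $P_\theta$-probability at least $1-\delta/3$.

The posterior law of $z$ is $J(z)P_0(dz)/J$, where $J(z)=\int_\Theta\ell\exp(-\frac12\sum_iz_i|r_i|^2)\,d\theta$. On the event above, (4) gives $J(z)\ge\omega e^{-1/2}\tau^{-N}/N$. Also, $dP_\theta/dP_0\le e^{U(\theta)}\le e^R$. Conditioning on the event shows that $K(\theta,\cdot)$ is within $\delta/3$ of a law whose density with respect to $\pi$ is at most
$$M=2e^{R+2}\,\Gamma(N+1)\,\tau^N .$$
Here $\log M\le CD\log(D/\delta)$.

Finally, by (7), the chain started at an arbitrary $\theta$ stays outside $S$ through time $m$ with probability at most $(5/6)^m(1+U(\theta)/D)$. The strong Markov property gives (1). ∎

**Proposition 2.** *If $\gamma<1$, then $\rho\le\gamma$ for every admissible data set.*

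*Proof.* Replacing $h$ by the density proportional to $e^{-\delta u/2}h(u)$ replaces $\psi(\cdot\,;s)$ by $\psi(\cdot\,;s+\delta)$, and so does not increase $\gamma$. As $\delta\downarrow0$, the corresponding laws (3) converge in total variation to the original one. By lower semicontinuity, we may therefore assume that $\psi(\cdot\,;0)$ has an exponential moment. Then $U$ is smooth, and so is $G(\theta)=\int g\,dP_\theta$ for any bounded $g$.

Write $w_i$ and $v_i$ for the values of $w$ and $v$ at $|r_i(\theta)|$. For a direction $\xi\ne0$, put
$$I_c=\sum_iw_i|r_i(\xi)|^2>0,\qquad I_m=\sum_iv_i\{r_i(\theta)^Tr_i(\xi)\}^2\le\gamma I_c .$$
The potential $\Psi=U-\log\ell$ satisfies $\partial_\xi^2\Psi\ge\partial^2_\xi U=I_c-I_m>0$. Moreover,
$$\partial_\xi G=-\operatorname{Cov}\Big(g,\ \sum_iz_i\,r_i(\theta)^Tr_i(\xi)\ \Big|\ \theta\Big).$$
By the Cauchy–Schwarz inequality,
$$(\partial_\xi G)^2\le I_m\operatorname{Var}(g\mid\theta)\le\frac\gamma{1-\gamma}\,(\partial^2_\xi\Psi)\operatorname{Var}(g\mid\theta).$$
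This holds for every $\xi$, so the Brascamp–Lieb inequality gives
$$\operatorname{Var}G\le\frac\gamma{1-\gamma}E\operatorname{Var}(g\mid\theta)=\frac\gamma{1-\gamma}(\operatorname{Var}g-\operatorname{Var}G).$$
Thus $\operatorname{Var}G\le\gamma\operatorname{Var}g$, and the result follows from (5). ∎

### 2.2 Lower bounds

Let $e_j$ denote a standard basis vector of $\mathbb R^p$ or $\mathbb R^d$. Given a graph on $\{1,\dots,p\}$, form a data set of pairs $(x,y)$ consisting of:

- $k_1\ge1$ copies each of $(e_i,e_1)$ and $(e_i,-e_1)$, for every vertex $i$;
- $k_2$ copies of $(e_i+e_j,0)$, for every edge $\{i,j\}$;
- $l$ copies each of $(0,q_1e_j)$ and $(0,q_2e_j)$, for $j=1,\dots,d$.

The first two groups form the *core*, and $n_0$ denotes its size. The third group consists of *anchors*, which pin down the scale matrix. Let $b_i\in\mathbb R^d$ be the $i$th row of $B$, and let $L_j$ be the $j$th row of $L$. From now on, constants may depend on $d$, $a$, $h$ and other fixed parameters, but not on the graph or the multiplicities.

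**Lemma 1.** *Fix $0<\delta<t_0$, and let $\mathcal N=\{L:\|L-t_0I\|_{\rm op}<\delta/2\}$. There are positive rationals $q_1,q_2$ and constants $c,C>0$ such that, in each of the following cases, the data are admissible, the posterior is proper, and $\pi(L\notin\mathcal N)\le e^{-cl}$.*

*(a) Condition $\mathcal T$ holds and $l\ge Cn_0$.*

*(b) We have $a=(d+1)/2$, $n_0\ge p+d$ and $l\ge Cn_0^3$, and the core responses are perturbed by suitable rational vectors of length at most $\delta/(4t_0)$. Such vectors can be generated in polynomial time, with failure probability at most $2^{-n_0}$.*

*Proof.* Let $A_0(t)=\varphi(t)-d\log t$. This tends to infinity as $t\to0$. It also does so as $t\to\infty$, because $f$ is integrable and radially decreasing. Let $\tau_1$ and $\tau_2$ be its smallest and largest minimizers. By (3), adding the anchors multiplies the unnormalized posterior of the core by a constant times $e^{-lA(L)}$, where
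$$A(L)=\sum_{j=1}^d\Big\{A_0(q_1|L_j|)+A_0(q_2|L_j|)+2d\log\frac{|L_j|}{L_{jj}}\Big\}-A_*$$
and $A_*$ is chosen so that $\min A=0$. The sublevel sets of $A$ are compact.

If $q_1=\tau_1/t_0$ and $q_2=\tau_2/t_0$, the only minimizer is $t_0I$. Indeed, minimality of the first term forces $|L_j|\ge t_0$, that of the second forces $|L_j|\le t_0$, and that of the third forces $L$ to be diagonal. Choose rational $q_1,q_2$ so close to these values that all minimizers lie in $\mathcal N$. For some $c>0$, we then have $A\ge2c$ outside $\mathcal N$, and $A\le c$ on a nonempty open subset of $\mathcal N$.

Let $m_0(L)$ be the integral over $B$ of $\ell e^{-U}$, computed for the core alone. Restricting each $b_i$ to the unit ball shows that $m_0\ge e^{-O(n_0)}$ on $\mathcal N$. Suppose that, for some $l_0,M_0\ge0$,
$$\int e^{-l_0A(L)}m_0(L)\,dL\le e^{M_0}.\tag{14}$$
For $l\ge l_0$, the posterior is then proper, and
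$$\pi(L\notin\mathcal N)\le\exp\{O(n_0)+M_0-2c(l-l_0)+cl\}.$$
This is at most $e^{-cl/2}$ once $l\ge C(n_0+l_0+M_0)$. Admissibility is clear for such $l$. It remains to establish (14).

*Case (a).* Condition $\mathcal T$ gives $f(\varepsilon)\le C|\varepsilon|^{-d-2\epsilon}$. Hence $A_0(t)\ge c|\log t|-C$, and so, with new constants,
$$A(L)\ge c\sum_j\big(\big|\log|L_j|\big|+|\log L_{jj}|\big)-C .$$
Keeping one observation per vertex in $U$ gives $m_0(L)\le f(0)^{-p}\prod_jL_{jj}^{\kappa_0-j}$, where $\kappa_0=n_0-p+2a-d-1$. Thus (14) holds with $l_0$ and $M_0$ of order $n_0$.

*Case (b).* We make quantitative the propriety argument of Fernández and Steel (1999). Here $X$, $\Lambda$ and $z$ refer to the core, and $\kappa_0=n_0-p$.

Consider any $p+d$ rows on which $X$ has rank $p$. The corresponding minor of $\Lambda$ is a nonzero polynomial of degree $d$ in the responses. Draw each coordinate of each perturbation uniformly from $d4^{n_0}$ equally spaced rationals in a small fixed interval. By the Schwartz–Zippel lemma, all these minors are nonzero with probability at least $1-2^{-n_0}$. Clearing denominators shows that each then has absolute value at least $e^{-O(n_0)}$.

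Gaussian and Wishart integration give
$$\int m_0\,dL=e^{O(n_0\log n_0)}\int|X^TZX|^{-d/2}\bigg(\frac{|\Lambda^TZ\Lambda|}{|X^TZX|}\bigg)^{-\kappa_0/2}\prod_iz_i^{d/2}h(z_i)\,dz .$$
For an index set $\mathcal I$, write $z_{\mathcal I}=\prod_{i\in\mathcal I}z_i$. Let $\mathcal I$ be a row basis of $X$ that maximizes $z_{\mathcal I}$, and let $\mathcal J$ index the $d$ largest $z_i$ outside $\mathcal I$. Since $X$ has integer entries, the Cauchy–Binet formula gives
$$z_{\mathcal I}\le|X^TZX|\le|X^TX|\,z_{\mathcal I},\qquad|\Lambda^TZ\Lambda|\ge e^{-O(n_0)}z_{\mathcal I}z_{\mathcal J}.$$
Comparing geometric means gives $\prod_{i\notin\mathcal I}z_i^{d/2}\le z_{\mathcal J}^{\kappa_0/2}$. Also, $|X^TX|\le n_0^p$. So the integrand is at most $e^{O(n_0^3)}\prod_ih(z_i)$, and (14) holds with $l_0=0$ and $M_0=O(n_0^3)$. ∎

The next proof uses the known link between large-sample Gibbs rates and missing information (see Sahu and Roberts, 1999).

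**Proposition 3.** *If $\gamma\le1$, then the supremum of $\rho$ over admissible data sets is at least $\gamma$. If $\varphi$ is linear (Laplace errors), then there are admissible data sets with $p=1$ and arbitrarily large $n$ for which $1-\rho\le(d+2)/(\kappa-2)$.*

*Proof.* Take $p=1$. Write $b$ for the single row of $B$, and $b^{(1)}$ for its first coordinate.

Suppose first that $\varphi$ is linear. Use $k$ copies each of $(1,\pm e_1)$, and one copy of $(0,e_j)$ for $2\le j\le d$. Let $G=b^{(1)}/L_{11}$. In this paragraph, sums run over the first $2k$ observations, and $\bar y$ is the $z$-weighted mean of their first coordinates $y_{i1}=\pm1$. Given $z$ and $L_{11}$, the variable $G$ is normal with mean $\bar y$ and variance $1/(L_{11}^2\sum z_i)$. Given $z$, we have $L_{11}^2\sum z_i(y_{i1}-\bar y)^2\sim\chi^2_\kappa$. Hence $\operatorname{Var}(G\mid z)\le1/(\kappa-2)$.

Given $L$, the density of $b$ is a decreasing function of $|b-L_{11}e_1|+|b+L_{11}e_1|$. It is therefore a mixture of uniform densities on solid ellipsoids with foci $\pm L_{11}e_1$. It follows that $\operatorname{Var}G\ge1/(d+2)$. Now (5) proves both assertions in the linear case.

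Suppose next that $\varphi$ is not linear. By analyticity, $\varphi''>0$ on a dense set. Fix $t_0$ in this set, and let $w$, $v$ and $\varphi''$ denote values at $t_0$. It suffices to show that $\sup\rho\ge t_0^2v/w$.

A log-concave density has a finite mean, so condition $\mathcal T$ holds. Apply Lemma 1(a) to a single vertex with $k_1=k$. Let $z_i^\pm$, $i\le k$, be the latent variables of the observations $(1,\pm e_1)$. Letting $\delta\to0$ and $l\to\infty$ sufficiently fast, we can make $L\to t_0I$ in probability. By lower semicontinuity, $\sup\rho$ is at least the squared maximal correlation of $b$ and $(z_i^\pm)$ in the model where $L=t_0I$ is fixed.

In that model, $b$ has density proportional to $e^{-kW(b)}$, where
$$W(b)=\varphi(|b-t_0e_1|)+\varphi(|b+t_0e_1|).\tag{15}$$
This function is even and convex, with Hessian $2\operatorname{diag}(\varphi'',w,\dots,w)$ at the origin. So $\sqrt k\,b$ is asymptotically normal as $k\to\infty$, and its first coordinate has limiting variance $1/(2\varphi'')$.

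Put $\zeta=k^{-1/2}\sum_i(z_i^+-z_i^-)$. By (2) and Lyapunov's central limit theorem, given $b=O(k^{-1/2})$, the law of $\zeta-2t_0v\sqrt k\,b^{(1)}$ tends to $\mathrm N(0,2v)$. Thus $(\sqrt k\,b^{(1)},\zeta)$ has a bivariate normal limit with squared correlation
$$\frac{2t_0^2v^2/\varphi''}{2t_0^2v^2/\varphi''+2v}=\frac{t_0^2v}w .$$
A second use of lower semicontinuity completes the proof. ∎

For the next two results, assume that $\gamma>1$. Fix $t_0$ with $\varphi''(t_0)<0$, and define $W$ by (15). Its minimizers form a compact symmetric set. They lie on the first coordinate axis, because projection onto that axis reduces both distances in (15). The origin is not a minimizer, because the second derivative along the axis is $2\varphi''(t_0)<0$ there. Let $\pm s_0e_1$, with $s_0>0$, be the minimizers nearest the origin.

**Proposition 4.** *Part 4 of Theorem 1 holds.*

*Proof.* Let $\mathcal K$ be a compact neighborhood of the minimizers of $W$ that misses the hyperplane $b^{(1)}=0$. Apply Lemma 1(a) to a single vertex, with $k_1=k$ odd and $l$ a large fixed multiple of $k$. Then $n$ is proportional to $k$.

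Given $L$, the density of $b$ is proportional to $e^{-kW_L}$, where $W_L$ is (15) with $t_0$ replaced by $L_{11}$. Choose $\delta$ so small that, for some $c>0$ and all $L\in\mathcal N$, we have $W_L\ge\min W+2c$ outside $\mathcal K$ and $W_L\le\min W+c$ on a fixed ball. Since $\int e^{-W_L}\le1/f(0)$, the event $\{L\in\mathcal N,\ b\in\mathcal K\}$ has posterior probability at least $1-Ce^{-ck}$, after decreasing $c$ if necessary.

Let $G=\operatorname{sign}b^{(1)}$. By symmetry, $\operatorname{Var}G=1$. When $G=1$, the residual of $(1,e_1)$ is shorter than that of $(1,-e_1)$, and the reverse holds when $G=-1$. The family $\psi(\cdot\,;s)$ has a strictly monotone likelihood ratio. By continuity and compactness, on the event above,
$$P_\theta\big(\operatorname{sign}(z_i^+-z_i^-)=G\big)\ge\tfrac12+c .$$
Let $\hat G(z)$ be the majority vote of these $k$ conditionally independent signs. Hoeffding's inequality gives $\pi(\hat G\ne G)\le Ce^{-ck}$, with new constants. By (5), $1-\rho\le E(G-\hat G)^2\le4Ce^{-ck}$. ∎

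Double wells have been used before to prove hardness of nonconvex minimization, for example by Ge, Jiang and Ye (2011). Here the loss is arbitrary, the scale matrix is unknown, and we must control posterior mass.

**Proposition 5.** *Part 3 of Theorem 1 holds.*

*Proof.* Take a cubic graph on $p$ vertices. The signs of the first coordinates $b_i^{(1)}$ define a cut. Since $\beta\Sigma^{-1}e_1=L_{11}Be_1$, these are the signs in the definition of the sampling task. Let $\nu(B)$ be the number of uncut edges, and let $\nu^*$ be its minimum. Fix $\epsilon\in(0,1)$. We construct data for which $\nu(B)<\nu^*+6\epsilon p$ with posterior probability tending to one.

Put $\lambda=\varphi(2s_0)$, and choose $s_1\in(0,s_0)$ with $\varphi(2s_1)>(1-\epsilon)\lambda$. The slab $\{b:|b^{(1)}|\le s_1\}$ contains no minimizer of $W$. So there is an integer $k_0$ such that $k_0(W-\min W)\ge4\lambda$ on the slab. For $o_\pm\in\mathbb R^d$, define
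$$\widetilde W(b)=\varphi(|b-o_+|)+\varphi(|b-o_-|)-\min W .$$
This is continuous in $(b,o_+,o_-)$, and it tends to infinity with $|b|$, uniformly over bounded $o_\pm$. We can therefore choose $\delta<\min\{s_1,t_0\}$ so small that, whenever $|o_\pm\mp t_0e_1|\le\delta$:

(i) $k_0\widetilde W\ge-\epsilon\lambda$ everywhere, and $k_0\widetilde W\ge3\lambda$ on the slab;

(ii) $k_0\widetilde W\le\epsilon\lambda$ on the balls $O_\pm$ of radius $\delta$ about $\pm s_0e_1$;

(iii) $\varphi(2s_1-\delta)\ge(1-\epsilon)\lambda$, $\ \varphi(3\delta)\le\epsilon\lambda$ and $\varphi(2s_0+3\delta)\le(1+\epsilon)\lambda$.

Take $k_1=k_0k_2+1$, with $k_2$ to be chosen. Build the data using the applicable case of Lemma 1, with $l$ of order $n_0$ or $n_0^3$. Condition on any $L\in\mathcal N$. Each standardized core response $L^Ty_i$ is then within $\delta$ of its nominal value, which is $t_0e_1$, $-t_0e_1$ or $0$.

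Group the vertex observations into opposite pairs, and set aside one pair at each vertex. That pair defines a probability density proportional to $e^{-\widetilde W(b_i)}$. It gives each of $O_\pm$ mass at least some $m_*>0$ that does not depend on $k_2$. With respect to the product of these $p$ laws, the conditional posterior of $B$ has density proportional to $e^{-k_2\mathcal H(B)}$. In $\mathcal H$, each vertex contributes an average of terms $k_0\widetilde W(b_i)$. Each edge contributes an average of terms $\varphi(|b_i+b_j-o|)$ with $|o|\le\delta$.

By (iii), an uncut edge with neither endpoint in the slab contributes at least $(1-\epsilon)\lambda$. By (i), a vertex in the slab contributes at least $3\lambda$, which accounts for all three of its edges. There are $3p/2$ edges, so for every $B$,
$$\mathcal H(B)\ge(1-\epsilon)\lambda\nu(B)-\epsilon\lambda p\ge\lambda\{\nu(B)-\tfrac52\epsilon p\}.$$
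On the other hand, if each $b_i$ lies in $O_+$ or $O_-$ according to an optimal cut, then (ii) and (iii) give
$$\mathcal H(B)\le\lambda\{\nu^*+\tfrac52\epsilon p\}.$$
Therefore
$$\pi\big(\nu(B)\ge\nu^*+6\epsilon p\ \big|\ L\big)\le\big(e^{-k_2\epsilon\lambda}/m_*\big)^p .$$
Choose $k_2$ so that the right side is at most $e^{-p}$. By Lemma 1, the unconditional probability is at most $e^{-p}+e^{-cl}$.

The reduction uses only finitely many rational constants, and these depend on $d$, $a$, $h$ and $\epsilon$ alone. It therefore runs in polynomial time, with no computability assumption on $h$. A maximum cut has at least $3p/4$ edges. So, for large $p$, a sampler with total variation error at most $1/2$ would return a cut within a factor $1-8\epsilon$ of the maximum with probability at least $1/4$. For small $\epsilon$, this implies NP = RP. ∎

*Proof of Theorem 1.* Part 1 is Proposition 1. Part 2 follows from Propositions 2 and 3, since $\rho\le1$ always holds. Parts 3 and 4 are Propositions 5 and 4. ∎

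*Proof of Corollary 1.* The error density in dimension $d$ is a marginal of the one in dimension $d+1$, and marginals of log-concave densities are log-concave. So the dimensions in which $f$ is log-concave form an initial segment of the positive integers. Let $d^*$ be its length. Log-concave densities are bounded, so condition $\mathcal M$ holds for $d\le d^*$.

Suppose that $f$ is log-concave and $d\ge2$. Then $|\varepsilon|$ has density proportional to $t^{d-1}e^{-\varphi(t)}$, whose negative logarithm has second derivative at least $(d-1)/t^2$. The Brascamp–Lieb inequality gives $\operatorname{Var}\log|\varepsilon|\le1/(d-1)$. But $|\varepsilon|^2$ is distributed as $\chi_d^2/u$, where $u\sim h$ is independent of the numerator. Hence $\operatorname{Var}\log|\varepsilon|\ge\frac14\operatorname{Var}_h(\log u)$. This proves the bound on $d^*$, and the rest is Theorem 1. ∎

## Appendix

**Localization lemma** (Lovász and Simonovits, 1993; Kannan, Lovász and Simonovits, 1995). Let $S\subset\mathbb R^k$ be bounded, open and convex. Let $g_1,g_2$ be continuous on $\bar S$, with $\int_Sg_1=0$ and $\int_Sg_2>0$. Then there are $\theta_0,\theta_1\in\bar S$ and an affine function $\varpi\ge0$ on $[0,1]$ such that, with $\theta_t=(1-t)\theta_0+t\theta_1$,
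$$\int_0^1g_1(\theta_t)\varpi(t)^{k-1}dt=0,\qquad\int_0^1g_2(\theta_t)\varpi(t)^{k-1}dt>0 .$$

**Brascamp–Lieb inequality** (Brascamp and Lieb, 1976). Suppose a probability density on an open convex set is proportional to $e^{-\Psi}$, where $\Psi$ is $C^2$ with positive definite Hessian. Then $\operatorname{Var}G\le E[\nabla G^T(\nabla^2\Psi)^{-1}\nabla G]$ for every square integrable $C^1$ function $G$.

**Cheeger's inequality** (Lawler and Sokal, 1988). Let $K$ be reversible with respect to $\pi$, and suppose that $Q(A)\ge\Phi\,\pi(A)$ whenever $\pi(A)\le\alpha$. Then $\mathcal E(G)\ge\frac12\Phi^2\pi(G^2)$ for every nonnegative $G\in L^2(\pi)$ with $\pi(G>0)\le\alpha$. If $\alpha=1/2$, then also $\mathcal E(G)\ge\frac12\Phi^2\operatorname{Var}G$ for every $G\in L^2(\pi)$.

**Maximum cut** (Berman and Karpinski, 1999; Alimonti and Kann, 2000). There is an $\epsilon_0>0$ such that it is NP-hard to approximate the maximum cut of a cubic graph within a factor $1-\epsilon_0$.
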